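# FIXED-CHARGE FLOWS AND LOT-SIZING: HALF-INTEGRAL OBSTRUCTIONS TO THE CONVEX HULL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The plant location, or multicommodity, reformulation gives the convex hull of several lot-sizing models, including the model with start-up costs. Here we ask for which networks it does so. We first consider single-source uncapacitated fixed-charge flows on an acyclic network, where every node but the source has a positive demand that may be lost at a price. We show that the reformulation gives the convex hull as soon as it does so at the points whose fixed-charge variables are 0, ½ or 1. When all these nodes carry fixed charges and there are no parallel arcs, this leads to a characterization by three excluded configurations. We then replace the start-up constraints of lot-sizing by an arbitrary network of forward set-up arcs on the periods. Given a separately charged initial order, the reformulation is exact for all demands if and only if no two arcs interleave.

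Keywords: Fixed-Charge Network Flow, Economic Lot-Sizing, Polyhedral Description, Plant Location, Balanced Matrices

AMS subject classification: 90B, 90C

## 1. Introduction.

The Economic Lot-Sizing problem of Wagner and Whitin [17] becomes a linear program when production is split according to the demand it serves (Krarup and Bilde [12], Barany et al. [2]). The same device works with backlogging (Pochet and Wolsey [14]) and for location on trees (Kolen [11]). Van Hoesel, Wagelmans and Wolsey [10], building on Wolsey [18], proved that it works for lot-sizing with start-up costs (ELSS). All these formulations are instances of the multicommodity reformulation of fixed-charge flows, whose projection was described by Rardin and Wolsey [15]. The question is which networks make it exact.

For plant location, where a path meets only one fixed charge, an answer is provided by balanced matrices (Berge [5], Fulkerson et al. [8]). Whenever the linear program fails, an odd cycle makes it fail at a half-integral point. Baïou and Barahona [1] characterize the graphs with an integral plant location relaxation. For paths that meet several fixed charges, the results we know of treat particular classes, such as Steiner arborescences in series-parallel graphs (Goemans [9]) and lot-sizing with fixed charges on stocks (Van Vyve and Ortega [16]).

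Here we extend Berge's principle to arbitrary acyclic networks with a demand at every node and lost sales. Suppose that no two paths to the same charged node have the same unit cost. Then the reformulation is exact for all demands, prices and fixed charges if and only if it is exact at half-integral points (Theorem 3.1). The corresponding statement about the convex hull, for positive demands, needs no assumption on costs (Corollary 3.5). The proof unfolds the network into its paths, a familiar device for directed Steiner problems, and reduces the decisions to a forest. Lehman's theorem [13] then reduces the forest to a matrix. In section 4 we derive an excluded-subgraph theorem for networks without parallel arcs in which every node but the source is charged.

The exactness of ELSS is not explained by these results, since its set-up arcs have no unit costs and its paths are tied. In section 5 we therefore treat lot-sizing, without lost sales, over an arbitrary set-up network on the periods. Excluding one pattern, formed by two arcs and three periods, is sufficient for exactness. It is also necessary if the first period is a separately charged initial order, and the obstruction is again half-integral. This contains the convex hull theorem of [10]. The proof is by rounding, an approach used for ordinary lot-sizing by Bertsimas et al. [6] and by Bärmann and Schneider [3]. Separation is discussed in section 6.

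We do not settle whether Theorem 3.1 holds for arbitrary tied costs or for networks with directed cycles.

## 2. Formulation of FCF; the multicommodity reformulation

Consider an acyclic digraph with a source $r$ from which every node can be reached. The nodes are ordered so that all arcs point forward. The nodes of a set $F$, with $r\notin F$, are *charged*: flow can enter $g\in F$ only if $g$ is opened, at cost $f_g$. Arc $a$ has unit cost $c_a$. Each node $v\ne r$ has a demand $d_v\ge0$, and each unit not delivered costs the price $p_v$. Costs and prices may have either sign. The fixed-charge flow problem is

$$\text{(FCF)}\qquad\min\ \sum_g f_gy_g+\sum_a c_ax_a+\sum_v p_v(d_v-s_v)$$

$$\text{s.t.}\quad x(\delta^-(v))-x(\delta^+(v))=s_v,\quad 0\le s_v\le d_v\qquad(v\neq r)$$

$$x(\delta^-(g))>0\ \Rightarrow\ y_g=1\qquad(g\in F)$$

$$x\text{ nonnegative},\quad y\text{ binary}.$$

Let $X$ be the set of feasible pairs $(x,y)$.

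Paths start at $r$ unless we say otherwise. The initial part of a path $\pi$ up to node $g$ is denoted by $\pi|g$. Given $Y\subseteq F$, a path is *open* if all its charged nodes are in $Y$. Let $D_v(Y)$ be the least cost of an open path to $v$, or $\infty$ if there is none. When $Y$ is opened, a unit of demand at $v$ costs $\min\{p_v,D_v(Y)\}$.

In the multicommodity linear program (MC) we take $y\in[0,1]^F$. Each node $v$ has its own flow $\lambda^v\ge0$ on the paths to $v$, subject to

$$\sum_\pi\lambda^v_\pi\le1,\qquad\sum_{\pi\ni g}\lambda^v_\pi\le y_g\quad(g\in F).\tag{2.1}$$

The original variables are $x_a=\sum_vd_v\sum_{\pi\ni a}\lambda^v_\pi$. Written in arc variables, MC has polynomial size. Its projection on $(x,y)$ is a polytope $\Pi\supseteq\operatorname{conv}X$.

The *cost* of $\lambda^v$ is $p_v+\sum_\pi(c(\pi)-p_v)\lambda^v_\pi$. Let $\varphi_v(y)$ be the least cost subject to (2.1). Then MC minimizes $fy+\sum_vd_v\varphi_v(y)$.

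Let $Y$ be a random set with $\Pr(g\in Y)\le y_g$ for all $g$. The distribution of the path used for $v$ satisfies (2.1), so

$$\mathbb E\min\{p_v,D_v(Y)\}\ge\varphi_v(y).\tag{2.2}$$

We say that $Y$ *realizes* $y$ at the prices $p$ if equality holds for every $v$. For given $c$, we call $y$ *realizable* if it can be realized at each price vector.

**Lemma 2.1.**

*i) For given $c$, MC and FCF have the same optimal value for all $f,d,p$ if and only if every $y\in[0,1]^F$ is realizable.*

*ii) Let all demands be positive and fix $y$. If every point $(x,y)\in\Pi$ lies in $\operatorname{conv}X$, then $y$ is realizable for every $c$.*

**Proof.** i) A realization can be enlarged until $\Pr(g\in Y)=y_g$ for all $g$. Its expected total cost is then the value of MC at $y$, which proves sufficiency.

Conversely, fix $p$ and let all demands be one. The convex function $\sum_v\varphi_v$ and the convex envelope of $Y\mapsto\sum_v\min\{p_v,D_v(Y)\}$ have the same minimum over $[0,1]^F$ after adding any linear function. They are therefore equal. So for each $y$ some random set satisfies the sum of the inequalities (2.2) at equality, and hence each of them.

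ii) Take optimal flows for $y$ and write the resulting point as a convex combination of points of $X$. This gives equality in a positive combination of the inequalities (2.2). □

## 3. Half-integral points suffice

We call $y$ *half-integral* if $y\in\{0,\frac12,1\}^F$. We call $c$ *untied* if no two paths to the same charged node have the same cost.

**Theorem 3.1.**

*Let the network be acyclic and let $c$ be untied. MC and FCF have the same optimal value for all $f,d,p$ if and only if every half-integral $y$ is realizable.*

Necessity follows from Lemma 2.1. For sufficiency we assume that every half-integral point is realizable, fix $y\in[0,1]^F$, and construct a realization of $y$. Let $M$ exceed the absolute cost of every path.

**Thresholds and quotas.** The idea is that each charged node admits its cheapest supplies, so that only its most expensive supply needs a separate decision.

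We give each charged node $m$ a threshold $t_m$ and, if $t_m$ is finite, a quota $q_m>0$. A path $\pi$ is *admissible* if $c(\pi|m)\le t_m$ for every charged node $m$ on it. The nodes $m$ at which equality holds are its *keys*. A flow *obeys the rule at $m$* if its paths through $m$ satisfy $c(\pi|m)\le t_m$ and its paths with key $m$ carry at most $q_m$ in total.

These numbers are defined in the order of the nodes. Let $\mu_g(\theta)$ be the largest value, possibly infinite, of a flow on the paths to $g$ of cost at most $\theta$ that obeys the rules before $g$. Define $\mu_g^-(\theta)$ likewise for the paths of cost less than $\theta$. If $y_g=0$, put $t_g=-\infty$. Otherwise put

$$t_g=\min\{\theta:\mu_g(\theta)\ge y_g\},\qquad q_g=y_g-\mu_g^-(t_g),\tag{3.1}$$

with $t_g=\infty$ and no quota if there is no such $\theta$. Let $K$ be the set of nodes with a finite threshold.

Since $c$ is untied, all paths with key $g$ have the same initial part up to $g$. Call the other keys of this initial part the *ancestors* of $g$. This makes $K$ a forest, and the keys of an admissible path, if it has any, consist of one node and all its ancestors.

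Consider a set of admissible paths, and a flow on it that stays within the quotas. A *cut* is a set $C\subseteq K$ that contains a key of each of these paths. The flow has value at most $q(C)$ for every cut $C$. Suppose that each path has a key whose quota is saturated. Then the first saturated keys form a cut that meets each path exactly once, so the value of the flow equals the quota of this cut. We obtain two facts.

(a) The maximum flow equals the minimum of $q(C)$ over the cuts, both being infinite if there is no cut.

(b) If a flow is not maximum, some path has no saturated key.

By (3.1), a flow to $g$ that obeys all the rules has value at most $y_g$. Hence

(c) the admissible paths to a charged node $g$ have a cut $C$ with $q(C)\le y_g$.

**Test points.** The hypothesis is used through the following construction. Take $H\subseteq Z\subseteq K$, where no node of $H$ is an ancestor of another. A *$Z$-path* is an admissible path with all its keys in $Z$. It has at most one key in $H$, called its *class*. If it has none, its class is $0$.

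For a node $v$, list the least cost of a $Z$-path to $v$ in each class, writing $\infty$ for an empty class and listing class $0$ twice. Let $a_v\le b_v$ be the two smallest entries. Let $W$ be an initial segment of the nodes, and let $y'$ be any half-integral point such that

$$2y'_g=\text{the number of finite values among }a_g,b_g\qquad(g\in F\cap W).\tag{3.2}$$

An initial part of a $Z$-path has the same class or class $0$. So one $Z$-path can carry flow $\frac12$ within the capacities $y'$ on $W$. Two $Z$-paths can do so simultaneously, unless they have the same nonzero class.

**Lemma 3.2.**

*Let $Y$ realize $y'$ at prices equal to $M$ on $W$, and let $E_h$ be the event $D_h(Y)=t_h$. For every $v\in W$:*

*i) $D_v(Y)$ is distributed as a fair choice between $a_v$ and $b_v$;*

*ii) almost surely, every cheapest open path to $v$ is a $Z$-path;*

*iii) if $v\in H$, then $\Pr(E_v)\le\frac12$.*

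Initial parts of cheapest open paths are cheapest. Thus $E_h$ occurs whenever some cheapest open path has class $h$.

**Proof.** We use induction on $v$, the case $v=r$ being trivial. Almost surely, a cheapest open path $\pi$ to $v$ is a $Z$-path followed by one arc. If $\pi$ is not itself a $Z$-path, then $v$ is charged and $c(\pi)\ge t_v$. As $c$ is untied, $\pi$ then costs more than every $Z$-path to $v$. It follows that $D_v(Y)\ge a_v$. Here we use $y'_v=0$ when $v$ is charged and $a_v=\infty$.

Next we show that $\Pr(D_v(Y)<b_v)\le\frac12$.

Case 1: $v$ is charged and $b_v=\infty$. Then $y'_v\le\frac12$, and the claim follows.

Case 2: $v$ is not charged, or $b_v<\infty$. If $D_v(Y)<b_v$, then $\pi$ is a $Z$-path of the unique class $h\ne0$ whose entry is less than $b_v$. We have $h\neq v$, since otherwise $t_v=a_v<b_v<\infty$, while no $Z$-path to $v$ costs more than $t_v$. So $h$ precedes $v$ and $E_h$ occurs. By induction this has probability at most $\frac12$.

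Thus $D_v(Y)$ stochastically dominates a fair choice between $a_v$ and $b_v$. On the other hand, the paths that define $a_v$ and $b_v$ give

$$\mathbb E\min\{M,D_v(Y)\}=\varphi_v(y')\le\tfrac12\min\{M,a_v\}+\tfrac12\min\{M,b_v\}.$$

This proves i). A finite value of $D_v(Y)$ is therefore the cost of a $Z$-path, which proves ii). If $v\in H$, the only path to $v$ of cost $t_v$ has key $v$. So $t_v$ appears at most once in the list, which proves iii). □

We first use this to show that the rules lose nothing.

**Lemma 3.3.**

*For every node $v$ and price $p_v$, there is a flow to $v$ that obeys all the rules, has value at most one, and has cost at most $\varphi_v(y)$.*

**Proof.** For $g\in F$, let $\mathrm{LP}_g$ be the problem of finding a cheapest flow to $v$, of value at most one, that obeys the rules before $g$ and respects the capacities $y$ from $g$ onward. For the first charged node its value is $\varphi_v(y)$. It suffices to show that some optimal solution of $\mathrm{LP}_g$ also obeys the rule at $g$. This is clear if $t_g$ is infinite, so let $g\in K$.

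Among the optimal solutions choose $\lambda$ to minimize

$$\Psi(\lambda)=\sum_{\pi\ni g}\lambda_\pi\,\big(c(\pi|g)+M\big),$$

and suppose that it violates the rule at $g$. In the rest of the proof, keys and admissibility refer only to nodes before $g$.

*Choice of $\rho$ and $\sigma$.* Let $\rho$ be a path through $g$ with $\lambda_\rho>0$ for which $t=c(\rho|g)$ is largest. Then $t\ge t_g$. Let $\lambda^-$ be the part of $\lambda$ on the paths through $g$ with $c(\pi|g)<t$, truncated at $g$.

If $t>t_g$, the value of $\lambda^-$ is less than $y_g\le\mu^-_g(t)$. If $t=t_g$, the quota at $g$ is exceeded, so this value is less than $y_g-q_g=\mu_g^-(t)$. By (b) there is an admissible path $\sigma$ to $g$, with $c(\sigma)<t$, none of whose keys is saturated by $\lambda^-$.

Case 1: every key of $\sigma$ that is saturated by $\lambda$ is a key of $\rho$. For a small amount of the flow on $\rho$, replace $\rho|g$ by $\sigma$. This is feasible and cheaper, a contradiction.

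Case 2: otherwise. Let $h$ be the last key of $\sigma$ that is saturated by $\lambda$. Then $h$ is not a key of $\rho$. Since $\lambda^-$ does not saturate $h$, some path $\beta$ with key $h$ and $\lambda_\beta>0$ is not counted in $\lambda^-$. If $\beta$ passed through $g$, we would have $c(\beta|g)=t$ and hence $\beta|g=\rho|g$, which is impossible. So $\beta$ avoids $g$, and $v$ comes after $g$.

*Choice of the test point.* Let $Z$ consist of the keys of $\beta$, $\rho$ and $\sigma$. Let $H$ consist of the first key of $\beta$ that is not a key of $\rho$ and, if there is one, the first key of $\rho$ that is not a key of $\beta$. Let $W$ be the set of nodes before $g$. Define $y'$ by (3.2) on $W$. From $g$ onward, let $2y'_m$ be the number of the paths $\beta,\rho$ that contain $m$.

Let $Y$ realize $y'$ at the price $p_v$ for $v$ and $M$ for all other nodes. Let $\pi(Y)$ be a cheapest open path to $v$ if $D_v(Y)\le p_v$, and no path otherwise. For small $\varepsilon>0$, remove $\varepsilon$ from each of $\lambda_\beta$ and $\lambda_\rho$, and add $2\varepsilon$ times the distribution of $\pi(Y)$.

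*Feasibility.* The value of the flow does not increase, and neither does its use of any charged node from $g$ onward. By Lemma 3.2 the added paths are admissible and have their keys in $Z$. A common key of $\beta$ and $\rho$ loses $2\varepsilon$ and gains at most $2\varepsilon$. Every other node of $Z$ is in $H$ or has an ancestor in $H$, so it gains at most $\varepsilon$. Such a node is either a key of $\beta$ or $\rho$, and loses $\varepsilon$, or a key of $\sigma$ after $h$, and is not saturated. So the new flow is feasible for $\mathrm{LP}_g$.

*Cost.* The paths $\beta$ and $\rho$ can each carry $\frac12$ within the capacities $y'$. Hence $2\varphi_v(y')\le c(\beta)+c(\rho)$, and the new flow is again optimal.

Finally, $\sigma$ can carry $\frac12$, so $\mathbb E\min\{M,D_g(Y)\}\le\frac12(c(\sigma)+M)$. Since $D_g(Y)$ is finite with probability at most $y'_g=\frac12$, this gives

$$\mathbb E\big[(D_g(Y)+M)\,;\ D_g(Y)<\infty\big]\le\tfrac12(c(\sigma)+M).$$

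The added paths therefore contribute at most $\varepsilon(c(\sigma)+M)$ to $\Psi$, whereas the removed flow contributed $\varepsilon(t+M)$. This contradicts the choice of $\lambda$. □

It remains to round the quotas. We use two known theorems; both can be found in Cornuéjols [7]. A *clutter* is a family of sets none of which contains another. It is *ideal* if the polyhedron $\{u\ge0: u(B)\ge1\text{ for all members }B\}$ is integral. A nonideal clutter can be made *minimally nonideal* by fixing some variables at $0$ or $1$ and keeping the minimal remaining constraints.

*Lehman [13].* In a minimally nonideal clutter, either the members are $\{1,\dots,t\},\{0,1\},\dots,\{0,t\}$ for some $t\ge2$, or the members of minimum size have linearly independent incidence vectors and every element lies in the same number $s\ge2$ of them.

*Berge [5], Fulkerson et al. [8].* If the covering polyhedron of a 0–1 matrix is not integral, then the matrix contains the incidence matrix of an odd cycle as a submatrix.

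A *row* $(v,\theta)$ is the set of admissible paths to $v$ of cost at most $\theta$. There are finitely many different rows. Let $\kappa(v,\theta)$ be the smaller of $1$ and the minimum in (a) for this row.

**Lemma 3.4.**

*There is a random set $Z\subseteq K$ with $\Pr(g\in Z)\le q_g$ such that each row $(v,\theta)$ contains a $Z$-path with probability at least $\kappa(v,\theta)$.*

**Proof.** Give each row a new private element with value $1-\kappa(v,\theta)$, and give each $g\in K$ the value $q_g$. Form the clutter of the minimal sets that consist of a cut of a row and the private element of that row. Every member has total value at least one.

If the clutter is ideal, the vector of values dominates a convex combination of sets that meet all members. For each row, such a set contains the private element or all keys of some path in the row. This gives the lemma.

Suppose that the clutter is not ideal. Fix variables to obtain a minimally nonideal clutter on a set $H'$, and let $Z_0$ be the set of elements fixed at one.

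*No node of $H'$ is an ancestor of another.* Suppose that $m$ is an ancestor of $g$, both in $H'$. Replacing $g$ by $m$ turns a cut into a cut. So for every member $B\ni g$ of the new clutter, $B-g+m$ contains a member. In particular no member contains both $g$ and $m$, which excludes Lehman's first alternative. In the second, take two minimum members $B_1,B_2$ containing $g$. Then $B_1-g+m$ and $B_2-g+m$ are two further minimum members, and the four incidence vectors are dependent. This is a contradiction.

Thus each path has at most one key in $H'$. Consider a row that is not already satisfied by $Z_0$. Its constraints reduce to a single one. This constraint involves the nodes $h\in H'$ for which the row has a path with all keys in $Z_0+h$, and the private element if that lies in $H'$.

The matrix of these constraints contains an odd cycle. Let its columns be $h_1,\dots,h_k$ and its rows $(v_i,\theta_i)$, where row $i$ has its ones in $h_i$ and $h_{i+1}$, indices being taken modulo $k$. None of these columns is private.

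Apply Lemma 3.2 with $H=\{h_1,\dots,h_k\}$, $Z=(Z_0\cap K)\cup H$ and $W$ the set of all nodes. The classes that have a $Z$-path in row $i$ are exactly $h_i$ and $h_{i+1}$. Hence $D_{v_i}(Y)\le\theta_i$ almost surely, and $E_{h_i}$ or $E_{h_{i+1}}$ occurs. As $k$ is odd, at least $(k+1)/2$ of the $k$ events occur almost surely. But each has probability at most $\frac12$, a contradiction. □

**Proof of Theorem 3.1.** Take $Z$ from Lemma 3.4, and let $Y$ be the set of charged nodes at which some $Z$-path ends. Every $Z$-path is open. If $g\in Y$, then $Z$ meets the cut in (c), so $\Pr(g\in Y)\le y_g$.

Let $\lambda$ be the flow of Lemma 3.3 for $v$ and $p_v$. For every $\theta$,

$$\Pr(D_v(Y)\le\theta)\ \ge\ \kappa(v,\theta)\ \ge\sum_{c(\pi)\le\theta}\lambda_\pi .$$

Integration over $\theta\le p_v$ gives

$$\mathbb E\min\{p_v,D_v(Y)\}\le p_v-\sum_\pi(p_v-c(\pi))^+\lambda_\pi\le\varphi_v(y).$$

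So $Y$ realizes $y$, and Lemma 2.1 applies. □

**Corollary 3.5.**

*Let the network be acyclic and let all demands be positive. If every point of $\Pi$ with half-integral $y$ lies in $\operatorname{conv}X$, then $\Pi=\operatorname{conv}X$.*

**Proof.** By Lemma 2.1 ii) and Theorem 3.1, the two polytopes have the same minimum of $cx+fy$ whenever $c$ is untied. These objective functions are dense. □

## 4. The convex hull when all nodes are charged

In this section every node other than $r$ is charged and there are no parallel arcs. A *diamond* consists of two paths, its *sides*, from a node $s$ to a node $e$, with no other node in common. We define three configurations.

- A *bridge* is a diamond together with a path, otherwise disjoint from it, from an interior node of one side to an interior node of the other.
- A *double diamond* consists of two diamonds and a path, possibly of length zero, from the end of the first to the start of the second. Both sides of the second diamond must have interior nodes.
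- An *odd ring* consists of a cycle of the underlying undirected graph that avoids $r$, and an arborescence rooted at $r$. The arborescence has an odd number $k\ge3$ of leaves and meets the cycle exactly in its leaves. Every node with two leaving cycle arcs is a leaf, and no node with two entering cycle arcs is a leaf. If a leaf has an entering cycle arc, its parent has no other child.

**Theorem 4.1.**

*Let the network be acyclic, without parallel arcs, and with all nodes but $r$ charged. If it contains no bridge, double diamond or odd ring, then $\Pi=\operatorname{conv}X$ for all demands. If it contains one, then $\Pi\ne\operatorname{conv}X$ whenever all demands are positive.*

**Proof.** Suppose first that none of the configurations is present. By Theorem 3.1 and density, it suffices to realize a half-integral $y$ for untied $c$. Delete the nodes with $y_g=0$ and the nodes that thereby become unreachable. Call $g$ a *half node* if $y_g=\frac12$.

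The cheapest paths $T_v$ form an arborescence. The *label* of $v$ is the first half node on $T_v$, if there is one. The nodes with label $h$ form a subtree $V_h$ rooted at $h$.

If $v$ has no label, it can use $T_v$ fully. Let $v$ have label $h$. By flow integrality, $\varphi_v(y)$ is attained by at most two paths, each carrying $\frac12$. The best single path is $T_v$. Let $P,Q$ be a cheapest pair of paths to $v$ that share no half node, if such a pair exists. Their union is a sequence of common stretches and diamonds, and the sides of any diamond may be swapped between them.

*i) We may take $P=T_v$* (compare Bein et al. [4]). If $T_v$ is not contained in $P\cup Q$, it has a subpath outside $P\cup Q$ whose two ends lie on $P\cup Q$. As there is no bridge, both ends lie on $P$ after swapping sides. Substituting this subpath into $P$ gives a cheaper pair. So $T_v\subseteq P\cup Q$, and swapping gives $P=T_v$. Then $Q$ is the cheapest path to $v$ that avoids the half nodes of $T_v$.

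*ii) $Q$ has no half node with label $h$.* Such a node $g$ would be interior to the $Q$-side of a diamond. The other side has an interior half node, since otherwise $Q$ would use that side. So $h$ is interior to the $P$-side of this diamond or of an earlier one. In the first case, the part of $T_g$ from $h$ to $g$ yields a bridge. In the second case we have a double diamond.

*iii) All half nodes of $Q$ have the same label.* By ii), $Q$ is the cheapest path to $v$ that avoids the half nodes of $V_h$. Let $u$ be its last node outside $V_h$, and let $(u,w)$ be the next arc. Since $T_u$ avoids $V_h$, we have $Q|u=T_u$. After $u$ the path $Q$ has no half node.

If $u$ has a label $h'$, call $(u,w)$ a *link* between $h'$ and $h$. The node $w$ is not a half node. Moreover, $Q|w$ is the cheapest path to $w$ that avoids the half nodes of $V_h$, so at most one link enters any node.

Suppose that the links form an odd cycle on the labels. In each subtree $V_h$ on this cycle, join the ends of its two links by the tree path, and let $m_h$ be the node of this path nearest to $h$. We obtain a cycle of the underlying graph, and the paths $T_{m_h}$ form an arborescence that meets it exactly in the leaves $m_h$. Every other node of the cycle has an entering tree arc on the cycle. A cycle arc entering $m_h$ must be a link, so there is at most one. If there is one, then $m_h\ne h$, and the parent of $m_h$ lies in $V_h$ and has no other child in the arborescence. This is an odd ring, a contradiction.

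So the labels can be coloured with two colours such that linked labels differ. Open all nodes with $y_g=1$. Choose a colour at random, and open the half nodes whose labels have that colour. For each labelled $v$, one choice opens $T_v$, and the other opens $Q$ if it exists. This realizes $y$ at all prices.

Now suppose that a configuration is present. If it does not contain $r$, add to it a path from $r$ to its first node. By Lemma 2.1 ii) it suffices to give costs and a point $y$ that cannot be realized. Let all prices be $5$, and let all arcs outside the configuration cost $10$. Except as stated below, the arcs inside cost $0$ and $y_g=1$.

Case 1: a bridge from $a$ to $b$ in a diamond ending at $e$. Put $y_a=y_b=\frac12$, and give cost $1$ to the first arc of the side through $b$. Equality in (2.2) at $b$ forces $a$ and $b$ to be open together with probability $\frac12$. So both are closed with probability $\frac12$, and the expected cost at $e$ is at least $\frac52$. But $\varphi_e(y)\le\frac12$.

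Case 2: a double diamond ending at $e$. Take an interior node $a$ on one side of the first diamond, and give cost $1$ to an arc on its other side. Take interior nodes $b,b'$ on the two sides of the second diamond, and put $y_a=y_b=y_{b'}=\frac12$. As before, the demands at $b$ and $b'$ force the three nodes to be open together, and (2.2) is strict at $e$.

Case 3: an odd ring. For a leaf $m$, let $h(m)$ be its parent if a cycle arc enters $m$, and $m$ itself otherwise. Put $y_{h(m)}=\frac12$, and give cost $1$ to the cycle arcs that enter leaves. Let $m,m'$ be consecutive leaves on the cycle. The segment between them has one of two forms.

- It consists of two paths into a node $u$. Then $\varphi_u(y)=0$, so $D_u(Y)=0$ almost surely.
- It is a path, say from $m$ to $m'$. Then $\varphi_{m'}(y)\le\frac12$ and $\Pr(D_{m'}(Y)=0)\le\frac12$, so $D_{m'}(Y)\le1$ almost surely.

In both cases $h(m)$ or $h(m')$ is open almost surely. Since $k$ is odd and each is open with probability at most $\frac12$, this is impossible. □

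## 5. Set-up networks; the $(l,S,C)$-inequalities

We now turn to lot-sizing over the periods $1,\dots,n$, with rational demands $d_t\ge0$ that must be met. We write $d_{ij}=\sum_{t=i}^jd_t$ and $[i,j]=\{i,\dots,j\}$.

A *set-up network* has the nodes $0,\dots,n$ and arcs $(i,j)$ with $i<j$. Each arc is *free* or *charged*. For a set $O$ of charged arcs, let $R(O)$ be the set of nodes reached from $0$ along free arcs and arcs of $O$. We call $O$ a *plan* if the tails of its arcs lie in $R(O)$.

A feasible solution consists of the incidence vector $y$ of a plan $O$ and a production vector $x\ge0$ that vanishes outside $R(O)$. It must satisfy $x([1,t])\ge d_{1t}$ for all $t$, with equality for $t=n$.

In this section a *cut for* a set of nodes $S$ is a set of charged arcs that meets every path from $0$ to $S$. Consider the system

$$x([1,n])=d_{1n},\qquad x\ge0,\qquad0\le y\le1,\tag{5.1}$$

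$$y_a\le y(C)\qquad(C\text{ a cut for the tail of }a),\tag{5.2}$$

$$x([1,l]\setminus S)+\sum_{t=1}^ld_t\,y(C_t)\ge d_{1l}.\tag{5.3}$$

The $(l,S,C)$-inequalities (5.3) are taken for all $l\le n$, all $S\subseteq[1,l]$ and all cuts $C_t$ for $S\cap[1,t]$. They are dicut inequalities in the sense of [15].

The plant location reformulation splits production as $x_i=\sum_{t\ge i}x_{it}$, with $x_{it}\ge0$, and requires

$$\sum_{i\le t}x_{it}=d_t,\qquad\sum_{i\in S}x_{it}\le d_t\,y(C)\quad(S\subseteq[1,t],\ C\text{ a cut for }S).\tag{5.4}$$

Every feasible solution can be split in this way. Summing (5.4) over $t\le l$ gives (5.3), so (5.1)–(5.3) are valid.

Two charged arcs $e,e'$ *interleave* if there are a set $O$ of charged arcs and periods $i<j<k$ such that

$$i,k\in R(O+e)\setminus R(O),\qquad j\notin R(O+e),\qquad j\in R(O+e'),\qquad i\notin R(O+e').$$

Thus $e$ activates two periods but skips one between them, which $e'$ would activate. We say that period 1 is an *initial order* if its only incident arc is a charged arc $(0,1)$.

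**Theorem 5.1.**

*i) If no two arcs interleave, then (5.1)–(5.3) describe the convex hull of the feasible solutions, for all demands.*

*ii) Suppose that period 1 is an initial order and that two arcs interleave. For every rational $\varepsilon\in(0,1)$ there are demands and nonnegative costs with optimum at least $2$, for which a solution of (5.1)–(5.4) with half-integral $y$ costs at most $\frac32+2\varepsilon$.*

Part i) uses its hypothesis only through the following exchange property.

**Lemma 5.2.**

*Suppose that no two arcs interleave. Let $O,O'$ be plans that do not reach $j$ and whose arcs all end before $j$. Suppose that $O'$ reaches the tail of a charged arc $e'$ into $j$. If $(i,k)$ is an arc with $i<j<k$ and $i\in R(O)$, then $O'$ reaches $i$ or $k$.*

**Proof.** Suppose not. If $(i,k)$ is charged, add it to $O'$; this reaches nothing new. Then add the arcs of $O$ one at a time. In the end $k$ is reached. Node $j$ is never reached, since $R(O\cup O')=R(O)\cup R(O')$ for plans.

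Let $k$ first be reached when the arc $e$ is added to the set $O''$. The head $v$ of $e$ is newly reached at that moment, and $v<j$. Adding $e'$ to $O''$ instead reaches $j$ and no new earlier node. So $e$ and $e'$ interleave on the periods $v<j<k$. □

Given $y$, let $\rho(S)$ be the smaller of $1$ and the minimum of $y(C)$ over the cuts for $S$. Given unit costs $c_1,\dots,c_n$, let $S_\theta=\{i:c_i\le\theta\}$.

**Lemma 5.3.**

*Assume the exchange property of Lemma 5.2. Let $0\le y\le1$ satisfy (5.2), and let $N$ be a positive integer with $Ny$ integral. Then there are $N$ plans, with each charged arc $a$ in exactly $Ny_a$ of them, such that each set $S=S_\theta\cap[1,t]$ is reached by at least $N\rho(S)$ of them.*

**Proof.** Start with $N$ empty plans, and treat $j=1,\dots,n$ in turn.

Consider the plans that do not yet reach $j$. Call a set of them *independent* if each member can be given a charged arc into $j$ whose tail it reaches, with arc $a$ given out at most $Ny_a$ times. This defines a transversal matroid. Order the plans by the least $c_i$ among the periods $i<j$ that they reach, largest value first, taking $\infty$ if there is no such period. The greedy algorithm finds a basis $J$ that has maximum intersection with every initial segment of this order. Give the members of $J$ their arcs.

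Fix $S=S_\theta\cap[1,t]$ or $S=\{t\}$. After step $j$, call a plan *served* if it reaches $S\cap[1,j]$. A *route* for a plan is a path to $S$, with at least one arc, that starts at a node of $[0,j]$ reached by the plan and has all its other nodes after $j$. We maintain the following property.

> There are $N\rho(S)$ selected plans, each of which is served or has a route. Together the routes use each charged arc $a$ at most $Ny_a$ times.

For $j=0$ this is the max-flow min-cut theorem. For $j=t$ it says that $N\rho(S)$ plans reach $S$.

Consider step $j\le t$. The plans that are unserved before this step form an initial segment $U$ of the order. Let $Q$ consist of the selected plans in $U$ that do not reach $j$ and whose routes begin with an arc into $j$. These arcs are charged, so $Q$ is independent and $|J\cap U|\ge|Q|$.

Match each $\beta\in Q\setminus J$ to its own $\gamma\in(J\cap U)\setminus Q$. After the step $\gamma$ reaches $j$, and it takes over the route of $\beta$ from $j$ onward.

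Case 1: $\gamma$ was not selected. Select it in place of $\beta$.

Case 2: $\gamma$ was selected. Its old route begins with an arc $(i,k)$ with $i<j<k$. By the exchange property, $\beta$ reaches $i$ or $k$. If it reaches $i$, it takes the old route of $\gamma$. Otherwise it reaches $k$, from a node of $[0,j]$ and along free arcs only. It then takes these arcs, followed by the old route of $\gamma$ from $k$.

Finally, shorten every route through $j$ so that it starts at $j$, and discard the routes of served plans. The use of charged arcs has not increased, so the property is maintained.

By the case $S=\{t\}$ and (5.2), the tail of each charged arc $a$ is reached by at least $Ny_a$ plans. Add $a$ to such plans until exactly $Ny_a$ contain it. □

**Proof of Theorem 5.1.** i) Take any objective $cx+fy$ and an optimal vertex $(x,y)$ of (5.1)–(5.3). For a set of periods $S$, let $l$ be the last period with $\rho(S\cap[1,l])<1$. Inequality (5.3) for $S\cap[1,l]$ with minimum cuts, together with (5.1), gives

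$$x(S)\le\sum_{t=1}^nd_t\,\rho(S\cap[1,t]).\tag{5.5}$$

If there is no such $l$, then (5.5) follows from (5.1) alone. Taking $S=[1,n]$ shows that $\rho([1,t])=1$ whenever $d_t>0$.

Hence each plan of Lemma 5.3 can meet all demands. Let it produce $d_t$ in the cheapest period of $[1,t]$ that it reaches, and let $(\bar x,y)$ be the average of these $N$ solutions. By (5.5), $\bar x(S_\theta)\ge x(S_\theta)$ for every $\theta$. Total production is the same, so $c\bar x\le cx$. One of the $N$ feasible solutions is therefore optimal for the linear program.

ii) Let $O,e,e',i,j,k$ be as in the definition, and let $e_0=(0,1)$. The arc $e_0$ reaches only period 1. So $e_0,e,e'$ are distinct, $i>1$, and we may assume $e_0\notin O$.

Give fixed cost $1$ to these three arcs, $0$ to the arcs of $O$, and $2$ to all other charged arcs. Put

$$c_1=\varepsilon^3,\quad c_i=\varepsilon,\quad c_j=c_k=0,\qquad d_i=1,\quad d_j=2/\varepsilon,\quad d_k=2/\varepsilon^3.$$

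All other unit costs are $2$ and all other demands are $0$.

A solution of cost less than $2$ must reach each of $\{1,i\}$, $\{1,j\}$ and $\{j,k\}$. Its plan lies in $O+e'$, $O+e$ or $O+e_0$. These miss the first, the second and the third set respectively. So the optimum is at least $2$.

Let $O_1$ and $O_2$ be the plans obtained from $O+e+e_0$ and $O+e'$ by dropping the arcs whose tails are not reached, and let $y$ be the average of their incidence vectors. The first plan reaches $1,i,k$ and the second reaches $j$. Supply half of each demand from each period of a pair: $d_i$ from $\{1,i\}$, $d_j$ from $\{1,j\}$, and $d_k$ from $\{j,k\}$. In each case the two corresponding paths use a charged arc $a$ at most $2y_a$ times, so (5.4) holds. The fixed cost is $\frac32$ and the production cost is $\frac12(\varepsilon+\varepsilon^3)+\varepsilon^2\le2\varepsilon$. □

Part i) remains valid when some nodes only represent machine states. We give them demand zero and pass to the face on which they do not produce.

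**Example: start-up costs.** Insert a node $t'$ before each period $t$. Take charged arcs $(0,t')$ and $(t',t)$, with variables $z_t$ and $y_t$, and free arcs $(t,(t+1)')$. The plans are the binary solutions of $y_t\le y_{t-1}+z_t$ with $y_0=0$, so this is ELSS. All arcs not leaving $0$ join consecutive nodes, and hence no two arcs interleave.

The constraints $y_t\le y_{t-1}+z_t$ imply (5.2). Let $p(s)$ be the element preceding $s$ in $S$, or $0$ if there is none. A cut for $S$ contains $z_{p(s)+1},\dots,z_s$, or it contains $y_b,z_{b+1},\dots,z_s$ for some $b$ with $p(s)<b\le s$. The second sum is at least $y_s$, and so is the first when $p(s)=0$. Thus (5.3) follows from the $(l,S,T)$-inequalities, and we recover the theorem of [10].

**Example: several standby levels.** Arrange the nodes in stages. Each stage has one node for each level of readiness, numbered from the highest level down and joined in that order by free arcs. All other arcs lead from a level of one stage, or from node $0$ (level $0$), to a level of the next stage. They represent heating, keeping warm and cooling. Suppose that no charged arc $s\to s'$ overtakes an arc $u\to u'$ between the same stages, in the sense that $s<u$ and $u'<s'$.

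The exchange property then holds. Let $e'$ be the arc $s\to s'$, and let $i\ne0$. The node $i$ is not in the stage of $j$, since $O$ does not reach $j$. So $(i,k)$ is an arc $u\to u'$ with $u'<s'$. Hence $u\le s$, and $O'$ reaches $i$. The convex hull for such a machine is therefore given by (5.1)–(5.3).

## 6. Separation for the $(l,S,C)$-inequalities

The inequalities (5.2) are separated by one minimum cut computation for each node. For (5.3) we follow the max-flow approach of Rardin and Wolsey [15].

Fix $l$ and take $l$ copies of the set-up network that share the node $0$. In copy $t$, a charged arc $a$ has capacity $d_ty_a$ and a free arc has infinite capacity. For each period $i\le l$ add a node $i^*$. It has arcs of infinite capacity from node $i$ in the copies $t\ge i$, and an arc of capacity $x_i$ to a common sink.

In a cut of finite capacity, the nodes $i^*$ on the sink side define $S$, and the arcs cut in copy $t$ form a cut $C_t$ for $S\cap[1,t]$. Conversely, every choice of $S$ and of the $C_t$ gives a set of arcs separating $0$ from the sink. So the minimum capacity equals the smallest left-hand side of (5.3). Comparing it with $d_{1l}$ for each $l$ finds a most violated inequality in $n$ maximum flow computations.
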